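# Learning a Linear Covariance Model from One Gaussian Sample, and Frozen-Flow Turbulence from Two Large Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomographic adaptive optics identifies the atmosphere by fitting a covariance model to sensor telemetry. The Stochastic Levenberg-Marquardt method made this fit fast, which leaves data acquisition as the bottleneck. We study how short the acquisition can be.

Our main result is general. Take a single sample of a centered Gaussian vector in $\mathbb R^n$ whose covariance has eigenvalues in $[1,\kappa]$ and lies in, or very near, a known $d$-dimensional space of matrices. A randomized, reweighted Levenberg-Marquardt method learns its law in polynomial time with Kullback-Leibler error $\tilde O(d^{3/2})$. Outside $\tilde O(d^{3/2})$ directions, the squared relative Frobenius error has the optimal order $d$, plus a polylogarithmic term. The space of matrices is arbitrary, and $n$ and $\kappa$ enter the errors only through logarithms.

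We apply this to Gaussian, frozen-flow Kolmogorov turbulence with $L$ known altitudes, bounded winds, $G\ge2$ guide stars and known white noise. For a fixed geometry and profile, and a pupil $D\to\infty$ subapertures wide, two consecutive frames determine all strengths and winds to accuracy $O(\log^3D/D)$. This holds for almost all winds, and for all winds if $L\le 2G-1$. The rate is optimal up to the logarithm. In the same model, the unweighted least-squares fit of raw slope covariances needs $\Omega(D^4/\log^9D)$ frames to match it.

**Keywords:** Linear Covariance Models · Levenberg-Marquardt · Single-Sample Estimation · Adaptive Optics · Turbulence Profiling

## 1 Introduction

**The Acquisition Bottleneck.** A tomographic adaptive optics (AO) controller needs the strength and wind velocity of each turbulent layer. In the Learn and Apply method [20], the Learn phase fits these parameters to the covariance of wavefront sensor (WFS) measurements, and the Apply phase builds a linear predictor from them. Hong et al. [13] brought the fit below one second with their Stochastic Levenberg-Marquardt (SLM) method. They regard the acquisition time as incompressible, because the empirical covariance must first converge.

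One frame of a large telescope, however, holds thousands of measurements, while the model has a few dozen parameters. The parameters may be determined long before the covariance converges.

**Learning from a Single Sample.** Successive frames are strongly dependent, so we treat the whole record as one sample of a high-dimensional Gaussian vector. An efficient fit must weight the residual by the inverse of the unknown, ill-conditioned covariance. With one sample, the weights have to be learned from the data they will weight. We show that this can be done in polynomial time for every linear covariance model.

We make three contributions.

- We design a Reweighted Levenberg-Marquardt (RLM) method and prove single-sample error bounds with absolute constants (Theorem 1 and Corollary 1).
- In the idealized AO model of Section 3, these bounds need no separation between layers (Theorem 2). Under a nondegeneracy condition, two frames identify a fixed profile as the pupil grows, and the Apply phase becomes asymptotically optimal (Theorem 3 and Corollary 2).
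- In that model, the unweighted objective has error at least of order $(1+T/D)^{-1/3}$ after $T$ frames, however accurately it is minimized (Theorem 4).

Section 2 states the problem and reviews earlier work. Section 3 gives the AO model, and Section 4 analyzes RLM. Section 5 treats short records, Section 6 assesses the unweighted objective, and Section 7 concludes.

## 2 Problem Statement and Related Work

We observe one vector $X\sim N(0,\Sigma)$ in $\mathbb R^n$. We know a $d$-dimensional space $\mathcal L$ of symmetric matrices that contains $\Sigma$, or nearly so. For $W\succ0$, write
$$A^W=W^{-1/2}AW^{-1/2},\qquad \|A\|_W=\|A^W\|_F .$$
The symbol $\|\cdot\|$ is the operator norm, and $C,c$ are positive constants that may change between lines. One Levenberg-Marquardt step from the origin, with weight $W$ and damping $\mu$, gives
$$S(W)=\arg\min_{A\in\mathcal L}\ \|XX^\top-A\|_W^2+\mu\|A\|_F^2. \tag{1}$$
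The objective in [13] is unweighted, and its analysis bounds a gradient norm rather than an estimation error. The efficient weight is $W=\Sigma$. The problem is to find a comparable weight from $X$ alone.

Weighted fits and their iteration go back to Rao [18] and Anderson [1]. Likelihood theory for one spatial sample is asymptotic and assumes regularity [17]. The likelihood of a linear covariance model is not concave. Zwiernik, Uhler and Richards [22] justify local optimization when the number of independent samples is a sufficiently large multiple of $n$.

Finite-sample results exist for special structures, such as two variance components [7] or Toeplitz matrices with additive spectral error [10]. Single-sample learning of Ising models [5] uses a convex objective, available because the natural parameter is linear. For general $\mathcal L$, likelihood search over a net [3] gives Bhattacharyya error $\tilde O(d)$, but in time exponential in $d$. We know of no earlier polynomial-time, single-sample estimator for general $\mathcal L$ whose relative error depends only logarithmically on $n$ and $\kappa$.

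Our method combines three known ideas. Shrinking an upper bound on a covariance comes from private recursive preconditioning [15], which uses many independent samples. Removing directions of high leverage under a determinant potential is related to outlier removal [8] and the volumetric barrier [2]. Adding noise so that data can be reused comes from adaptive data analysis [9].

In AO, Laidlaw et al. [16] reduce the cost of the fit by selecting covariance entries, and Helin et al. [11] study profiling with an unknown spectrum. Deconvolving covariance maps is established practice [21]. The theory of quadratic variations [14] shows that local parameters of a rough Gaussian process can be estimated from one realization, and we use its differencing device in Section 5.

## 3 Model and Challenges in Adaptive Optics

Lengths are measured in subapertures and time in frames. The pupil is $\Omega\subset\{1,\dots,D\}^2$. There are $G$ natural guide stars in directions $\theta_g\in\mathbb R^2$ and $L$ layers at known altitudes $h_l$. The slope measured by sensor $g$ at time $t\in\{1,\dots,T\}$ and position $p\in\Omega$ is
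$$X(g,t,p)=\sum_{l=1}^L\sqrt{c_l}\;u_l(p+h_l\theta_g-tv_l)+\text{noise}\ \in\mathbb R^2 .$$
Here $c_l$ is the strength and $v_l$ the wind of layer $l$. The noise is white Gaussian with unit variance, and $n=2GT|\Omega|$.

The $u_l$ are independent centered stationary Gaussian fields with the Kolmogorov Shack-Hartmann covariance
$$\Gamma=\Gamma_0*\chi,\qquad \Gamma_0(z)=\tfrac35\nabla^2|z|^{5/3}=|z|^{-1/3}\Big(I-\frac{zz^\top}{3|z|^2}\Big),$$
where $\chi(z)=(1-|z_1|)_+(1-|z_2|)_+$ accounts for averaging over subapertures. We use the bounds
$$|\nabla^j\Gamma(z)|\le C(1+|z|)^{-1/3-j}\quad(j=0,1,2), \tag{2}$$
$$\Gamma_{11}(z)\ge c(1+|z|)^{-1/3},\qquad |\Gamma_{12}|\le\tfrac14\Gamma_{11},\qquad 0\le\Gamma_{22}\le\tfrac32\Gamma_{11}. \tag{3}$$
For large $z$, (2) follows by differentiating $\Gamma_0$. For bounded $z$, differentiate $\chi$ instead. Its first two derivatives are bounded densities on squares or segments, over which $|z|^{-1/3}$ is uniformly integrable. The bounds (3) are inherited from $\Gamma_0$.

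A *profile* is a nonnegative measure $x$ of mass at most $M$ on $\{1,\dots,L\}\times[-\rho,\rho]^2$. The set $\mathcal X$ of profiles is convex. It contains the *single-wind* profiles $\sum_lc_l\delta_{(l,v_l)}$ with $\sum_l c_l\le M$ and $|v_l|_\infty\le\rho$. The covariance $\Sigma(x)$ of the record is the identity plus the matrix with blocks
$$\int\Gamma\big(p-q+h_l(\theta_g-\theta_{g'})-(t-t')v\big)\,dx(l,v). \tag{4}$$
Hence $I\preceq\Sigma(x)\preceq\kappa I$ with $\kappa=2+CMn$.

The dependence on the winds is nonlinear, but the model is close to a small linear space.

**Lemma 1.** *There is an explicit space $\mathcal L$ of dimension*
$$d\le C\,LG^2T\big(T^2\rho^2+\log^2(n\kappa)\big)$$
*such that every $\Sigma(x)$, $x\in\mathcal X$, is within Frobenius distance $0.01$ of $\mathcal L$.*

*Proof.* Fix $l,g,g'$ and a lag $\tau=t-t'$, and put $s=h_l(\theta_g-\theta_{g'})$. The corresponding blocks depend only on $z=p-q$.

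For $|z+s|\le100(1+T\rho)$, leave the four entries free. This takes $O((1+T\rho)^2)$ matrices.

For every other $z$, the function $v\mapsto\Gamma(z+s-\tau v)$ is holomorphic on the polydisc $|v_1|,|v_2|\le4\rho$ and is bounded there by an absolute constant. Its Taylor polynomial of degree $r$ therefore has error at most $C2^{-r}$ on $[-\rho,\rho]^2$. The Taylor coefficients, as functions of $z$, supply $O(r^2)$ more matrices.

Collect these matrices over all $(l,g,g',\tau)$, symmetrize them, and add $I$. The Frobenius error is at most $CMn2^{-r}$, so $r=O(\log(n\kappa))$ suffices. ∎

## 4 Complexity Analysis of the RLM Algorithm

This section uses no AO structure, and all its constants are absolute. Fix a failure probability $\delta\le1/2$ and put $\gamma=\lceil\log_2(n\kappa/\delta)\rceil$.

Given $W$, let $A_1,\dots,A_d$ be the basis of $\mathcal L$ obtained by Gram-Schmidt from a fixed basis, for the squared norm $\|A\|_W^2+\mu\|A\|_F^2$. The solution of (1) and the *leverage matrix* are
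$$S(W)=\sum_j\big(X^\top W^{-1}A_jW^{-1}X\big)A_j,\qquad \Lambda(W)=\sum_j(A_j^W)^2 .$$
Note that $\|\sum_ja_jA_j\|_W\le|a|$. Below, $C_1$ is a sufficiently large absolute constant.

---

**Algorithm 1** RLM with fixed damping.

**Initialization:** $V_0=\kappa I$, $K=\lceil\log_2\kappa\rceil$, $\mu=10^{-4}/(n\kappa^2)$, $\nu=C_1(\sqrt{d\gamma}+\gamma^2)$, $\varepsilon=1/(C_1\nu\gamma)$.

For $k=0,\dots,K$:

1. Set $W=V_k$. While $\Lambda(W)$ has a unit eigenvector $u$ with eigenvalue above $\varepsilon$, replace $W$ by $W+W^{1/2}uu^\top W^{1/2}$.
2. Set $W_k=W$ and $S_k=S(W_k)$. If $k=K$, return $(W_K,S_K)$.
3. Draw $g_k\sim N(0,I_d)$ and set $V_{k+1}=S_k+\sqrt\nu\sum_jg_{kj}A_j+\frac13W_k$.
4. Abort unless $V_{k+1}\succeq I+\frac16W_k$.

---

Step 1 reduces the weight of any direction that could dominate the fit. The noise in Step 3 limits how much later weights depend on $X$.

**Assumption 1.** *(Spectral bounds) $X\sim N(0,\Sigma)$ with $I\preceq\Sigma\preceq\kappa I$, where $\kappa\ge2$ is known.*

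**Assumption 2.** *(Linear model) The Frobenius distance from $\Sigma$ to $\mathcal L$ is at most $0.01$.*

We use two standard facts. First, if an $n_1\times n_2$ matrix $Y$ is linear in a standard Gaussian vector and $\sigma^2=\max(\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|)$, then [19]
$$\mathbb P(\|Y\|\ge t)\le(n_1+n_2)e^{-t^2/(2\sigma^2)}. \tag{5}$$
Second, an $a$-Lipschitz function of a standard Gaussian vector deviates from its mean by at most $Ca\sqrt r$ in $L^r$, for $r\ge1$.

**Lemma 2.** *(Number of updates) In any run, Step 1 makes at most*
$$R=C\,d\gamma^2\big(\sqrt{d\gamma}+\gamma^2\big)$$
*rank-one updates in total.*

*Proof.* Let $\Phi(W)$ be the log-determinant of the form $\|A\|_W^2+\mu\|A\|_F^2$ in a fixed Frobenius-orthonormal basis of $\mathcal L$. Every weight used satisfies $W\succeq I$, so
$$d\log\mu\le\Phi(W)\le d\log(1+\mu).$$

Consider an update $W\to W'$. Then $W'^{-1}=W^{-1/2}(I-\frac12uu^\top)W^{-1/2}$. With $B=A^W$,
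$$\|A\|_{W'}^2=\|B\|_F^2-|Bu|^2+\tfrac14(u^\top Bu)^2\le\|A\|_W^2-\tfrac34|Bu|^2 .$$
In the old orthonormal basis, the new Gram matrix thus has trace at most $d-\frac34u^\top\Lambda(W) u$. Since $\log\det\le\operatorname{tr}-d$, the update lowers $\Phi$ by at least $3\varepsilon/4$.

Between rounds, $V_{k+1}\succeq W_k/6$ gives $\|A\|_{V_{k+1}}\le6\|A\|_{W_k}$, so $\Phi$ rises by at most $d\log36$. The number of updates is therefore at most
$$\frac{4d}{3\varepsilon}\big(\log(1+1/\mu)+K\log36\big)\le Cd\gamma/\varepsilon. \qquad ∎$$

Write $S(W)=\bar S(W)+\sum_je_jA_j$, where
$$\bar S(W)=\sum_j\langle\Sigma^W,A_j^W\rangle A_j$$
does not involve $X$, and $e=e(W,X)\in\mathbb R^d$ is the sampling error.

**Lemma 3.** *(Bias) Let Assumptions 1 and 2 hold. If $W\succeq I$, then $\|\bar S(W)-\Sigma\|_W\le0.03$.*

*Proof.* Let $\Sigma_0$ be the Frobenius projection of $\Sigma$ onto $\mathcal L$. The coordinates of $\bar S(W)-\Sigma_0$ are
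$$\langle(\Sigma-\Sigma_0)^W,A_j^W\rangle-\mu\langle\Sigma_0,A_j\rangle .$$
Pairing with a unit vector bounds their Euclidean norm by $\|\Sigma-\Sigma_0\|_W+\sqrt\mu\,\|\Sigma_0\|_F\le0.02$. Add $\|\Sigma-\Sigma_0\|_W\le0.01$. ∎

**Lemma 4.** *(Sampling error) Let $W\succeq\Sigma$ be deterministic, with $\Lambda(W)\preceq\varepsilon I$. Suppose $\nu\ge\gamma$ and $\varepsilon\nu\le1$. With probability at least $1-2e^{-\nu}$,*
$$|e|^2\le C_0(d+\nu\gamma),\qquad \Big\|\sum_je_jA_j^W\Big\|\le C_0\sqrt{\varepsilon\nu\gamma}, \tag{6}$$
*where $C_0$ does not depend on $C_1$.*

*Proof.* Put $B_j=A_j^W$, and write $W^{-1/2}X=HZ$ with $Z$ standard Gaussian and $H=(\Sigma^W)^{1/2}\preceq I$. Then $e_j$ is the centered version of $Z^\top HB_jHZ$.

Let $Z'$ be an independent copy of $Z$, and put $e'_j=Z^\top HB_jHZ'$. By Jensen's inequality and the rotation $(Z,Z')\mapsto(Z+Z',Z-Z')/\sqrt2$, the $L^\nu$ norm of any seminorm of $e$ is at most twice that of $e'$.

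Given $Z$, the vector $e'$ is centered Gaussian with covariance at most $U^\top U$, where
$$U=[B_1HZ,\dots,B_dHZ]\in\mathbb R^{n\times d}.$$
We have $\mathbb EUU^\top\preceq\Lambda(W)\preceq\varepsilon I$ and $\mathbb EU^\top U\preceq I_d$. The linear map $Z\mapsto U$ satisfies $\|U\|_F^2\le\varepsilon|Z|^2$. Using (5), Gaussian concentration and $d\le n^2$, we get
$$\big\|\,\|U\|\,\big\|_{L^\nu}\le C\sqrt\gamma,\qquad \big\|\,\|U\|_F\big\|_{L^\nu}\le C\sqrt d .$$

Conditionally on $Z$, the $L^\nu$ norm of $|e'|$ is at most $\|U\|_F+C\sqrt\nu\,\|U\|$. Moreover,
$$\mathbb E\Big[\Big(\sum_je'_jB_j\Big)^2\,\Big|\,Z\Big]\preceq\|U\|^2\Lambda(W).$$
By (5) and $\nu\ge\gamma$, the conditional $L^\nu$ norm of $\|\sum_je'_jB_j\|$ is at most $C\sqrt{\varepsilon\nu}\,\|U\|$. Integrating over $Z$ and applying Markov's inequality to the $\nu$-th moments gives (6). ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. Algorithm 1 uses $\mathrm{poly}(n,\gamma)$ arithmetic operations and symmetric eigendecompositions. With probability at least $1-\delta$, it returns $(W,S)$ such that*
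$$\Sigma\preceq W\preceq3\Sigma+N,\qquad \|S-\Sigma\|_W^2\le C(d+\gamma^3),$$
*where $N\succeq0$ has rank at most $R$.*

*Proof.* The cost follows from Lemma 2. Write $e_k=e(W_k,X)$. Call round $k$ *good* if $e_k$ satisfies (6) and, when $k<K$,
$$\Big\|\sqrt\nu\sum_jg_{kj}A_j^{W_k}\Big\|\le\tfrac1{18}. \tag{7}$$
For large $C_1$, the second bound in (6) is also at most $1/18$.

*Good rounds give the conclusion.* If round $k<K$ is good, then Lemma 3, (6) and (7) give $\|(V_{k+1}-\frac13W_k-\Sigma)^{W_k}\|\le\frac16$. Equivalently,
$$\Sigma+\tfrac16W_k\preceq V_{k+1}\preceq\Sigma+\tfrac12W_k. \tag{8}$$
So the algorithm does not abort, and $W_{k+1}\succeq\Sigma$. Also $W_0\succeq\kappa I\succeq\Sigma$.

Put $N=\sum_k(W_k-V_k)$, which has rank at most $R$. If all rounds are good, iterating (8) gives
$$W_K\preceq2\Sigma+2^{-K}\kappa I+N\preceq3\Sigma+N .$$
The error bound follows from Lemma 3, (6) and $\nu\gamma\le C(d+\gamma^3)$.

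*The added noise is small.* Given $X$ and the past, (5) shows that (7) fails with probability at most
$$2n\exp\!\big(-1/(648\nu\varepsilon)\big)=2n\exp(-C_1\gamma/648)\le\delta/(2K).$$

*The sample can be reused.* Lemma 4 does not apply directly, because $W_k$ depends on $X$. Put $\xi_i=e_i+\sqrt\nu\,g_i$, with $e_i=0$ after an abort. Then
$$V_{i+1}=\bar S(W_i)+\sum_j\xi_{ij}A_j+\tfrac13W_i .$$
For fixed $\Sigma$, the weight $W_k$ is therefore a function of $\xi_0,\dots,\xi_{k-1}$ alone.

Let $\mathbb P$ be the actual law of $(X,\xi_0,\dots,\xi_{k-1})$. Let $\mathbb Q$ be the law under which $X\sim N(0,\Sigma)$ and the $\xi_i\sim N(0,\nu I_d)$ are all independent. Then
$$\frac{d\mathbb P}{d\mathbb Q}=\prod_{i<k}w_i,\qquad w_i=\exp\Big(\frac{\langle\xi_i,e_i\rangle}{\nu}-\frac{|e_i|^2}{2\nu}\Big),$$
and $\mathbb E_{\mathbb Q}[w_i^2\mid X,\xi_0,\dots,\xi_{i-1}]=\exp(|e_i|^2/\nu)$.

Let $\mathcal G_k$ be the event that all rounds before $k$ are good. It is determined by $(X,\xi_0,\dots,\xi_{k-1})$. Bound its indicator by the product of the indicators of $|e_i|^2\le C_0(d+\nu\gamma)$, and condition successively. Since $K\le\gamma$,
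$$\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal G_k}\prod_{i<k}w_i^2\Big]\le\exp\big(C_0(d\gamma/\nu+\gamma^2)\big)\le e^{\nu/2}$$
for large $C_1$.

Let $\mathcal B_k$ be the event that $e_k$ violates (6). By (8), $\mathcal G_k$ implies that round $k$ is reached with $W_k\succeq\Sigma$. Under $\mathbb Q$, that condition and $W_k$ itself are independent of $X$. Lemma 4 gives $\mathbb Q(\mathcal G_k\cap\mathcal B_k)\le2e^{-\nu}$, and Cauchy-Schwarz gives
$$\mathbb P(\mathcal G_k\cap\mathcal B_k)\le\sqrt2\,e^{-\nu/4}.$$
The sum over $k\le K$ is at most $\delta/2$. ∎

We now convert this into bounds that do not mention $W$. Let $\mathcal C\subset\{A:I\preceq A\preceq\kappa I\}$ be any model containing $\Sigma$. Choose $\hat\Sigma\in\mathcal C$ with
$$\|S-\hat\Sigma\|_W\le\inf_{A\in\mathcal C}\|S-A\|_W+1. \tag{9}$$
This is a convex problem when $\mathcal C$ is convex. Let $P$ be the spectral projector of $\hat\Sigma^{-1/2}W\hat\Sigma^{-1/2}$ for the eigenvalues above $6$, and put
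$$\Sigma^+=\hat\Sigma^{1/2}(I+\kappa P)\hat\Sigma^{1/2}.$$

**Corollary 1.** *On the event of Theorem 1, the following hold.*

*(a) If $\lambda_i$ are the eigenvalues of $\Sigma^{-1}\hat\Sigma$, ordered by decreasing $|\lambda_i-1|$, then*
$$\sum_{i>2R}(\lambda_i-1)^2\le C(d+\gamma^3).$$

*(b) $\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,\Sigma^+)\big)\le CR\gamma\le Cd^{3/2}\gamma^5$.*

*Proof.* Put $\Delta=\hat\Sigma-\Sigma$ and $E=\|\Delta\|_W^2$. By (9), $E\le C(d+\gamma^3)$.

(a) Let the columns of $Y$ be a basis of $\ker N$ with $Y^\top\Sigma Y=I$. Then $Y^\top WY\preceq3I$, so $\|Y^\top\Delta Y\|_F^2\le9E$. The matrix $Y^\top\Delta Y$ is the compression of $\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ to a subspace of codimension at most $R$. Compressing changes a matrix by rank at most $2R$, so the Eckart-Young theorem gives (a).

(b) The inequality $y^\top\Delta y\ge-\frac16y^\top Wy$ holds on a subspace of codimension at most $36E$. On its intersection with $\ker N$, we have $y^\top\hat\Sigma y\ge\frac16y^\top Wy$. Hence $\operatorname{rank}P\le R+36E$.

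Put $\Sigma'=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$. Since $\Sigma'\preceq\kappa I$ and $\Sigma\preceq W$,
$$\Sigma'\preceq2P\Sigma'P+2(I-P)\Sigma'(I-P)\preceq12(I+\kappa P).$$
The eigenvalues $\lambda$ of $\Sigma^{-1}\Sigma^+$ therefore lie in $[1/12,2\kappa^2]$. Each contributes
$$\tfrac12(\log\lambda+\lambda^{-1}-1)\le C\min\{(\lambda-1)^2,\gamma\}$$
to the divergence. As in (a), after deleting at most $3R+36E$ of them, the remaining values $(\lambda-1)^2$ sum to at most $9E$. Finally, $E\le CR$. ∎

*Remark 1.* The order $d$ in (a) cannot be improved. Take diagonal covariances that are constant on each of $d$ blocks of size $n/d\ge4R$. Estimating each variance costs a relative squared error of order $d/n$, and deleting $2R$ eigenvalues removes at most half of any block.

## 5 Identification from Short Records

**Arbitrary Geometry.** We count evaluations of $\Gamma$ and its derivatives as single operations.

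**Theorem 2.** *Consider the model of Section 3, with any pupil, directions, altitudes and profile $x^*\in\mathcal X$. From one record, one can compute $\hat x\in\mathcal X$ and $\Sigma^+$ in time polynomial in $n,L,M,\rho$ and $\log(1/\delta)$. With probability at least $1-\delta$, Corollary 1 holds for $\hat\Sigma=\Sigma(\hat x)$, with $d$ as in Lemma 1.*

*For fixed $L,G,T,M,\rho$ and $\delta=1/D$, this gives $R=O(\log^6D)$ and a divergence of $O(\log^7D)$, uniformly in the pupil, directions, altitudes and profile.*

*Proof.* Lemma 1 verifies Assumption 2. Since $\Gamma$ is Lipschitz, rounding all winds to a grid of spacing $c/((1+M)nT)$ changes any $\Sigma(x)$ by at most $1/2$ in Frobenius norm. The same bound holds in $\|\cdot\|_W$, because $W\succeq I$. Thus (9), with $\mathcal C=\Sigma(\mathcal X)$, reduces to a convex quadratic program of polynomial size. ∎

By the chain rule, the divergence is the total excess log-loss when each frame of an independent record is predicted from the earlier ones. For $|\Omega|\ge cD^2$, the excess per slope is $O(\log^7D/D^2)$, even if the layers cannot be told apart.

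**Two Frames.** From here on, the directions, altitudes, $M$, $\rho$ and a single-wind profile $x^*=\sum_lc_l\delta_{(l,v_l)}$ are fixed. Constants may depend on them, but not on $D$ or $T$. Let $\Theta=\{\theta_g-\theta_{g'}\}$ be the set of baselines, including $0$.

**Assumption 3.** *(Geometry) The pupil contains a lattice square of side $\lfloor D/10\rfloor$. There are $G\ge2$ distinct directions, the altitudes are distinct, and all $c_l>0$.*

**Assumption 4.** *(Nondegeneracy) For every layer $l$ and every $v$, some $\theta\in\Theta$ satisfies $h_l\theta-v\ne h_j\theta-v_j$ for all $j\ne l$.*

*Remark 2.* Each $j\ne l$ excludes at most one baseline, as in Heppes' argument for projections of finite sets [12]. Assumption 4 therefore holds for all winds when $L\le|\Theta|$, and in particular when $L\le2G-1$. Six guide stars suffice for ten layers.

For any $L$, Assumption 4 holds for almost all winds. Indeed, failure at both $0$ and a nonzero baseline $\theta$ forces $v_i-v_j=(h_l-h_j)\theta$ for some $i\ne j$.

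Let $\psi(z)=2\Gamma_{11}(z)-\Gamma_{11}(z+(1,0))-\Gamma_{11}(z-(1,0))$. This is the covariance of horizontal first differences of horizontal slopes. Let $Q$ be a closed square containing every $h_l\theta-\tau v$ with $\theta\in\Theta$, $\tau\in\{0,1\}$ and $|v|_\infty\le\rho$.

**Lemma 5.** *For every sufficiently large $z_0$, the span $\mathcal F$ of the functions $\psi(z+\cdot)$, with $z\in\mathbb Z^2$ and $|z|\ge z_0$, is dense in $C^2(Q)$.*

*Proof.* Otherwise, by Hahn-Banach, a nonzero distribution supported in $Q$ annihilates $\mathcal F$. Reflect it, convolve it with $\chi$, and apply the second difference. This gives a compactly supported distribution $\omega$ such that $(\partial_1^2|\cdot|^{5/3})*\omega$ vanishes at all distant lattice points.

The Fourier transform of $\omega$ is a product of nonzero entire functions. So $\omega$ has a nonzero moment, and we let $j$ be the least order of one. Taylor expansion gives
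$$\big((\partial_1^2|\cdot|^{5/3})*\omega\big)(z)=\Pi(\partial)|z|^{5/3}+O(|z|^{-4/3-j}),$$
where $\Pi$ is a nonzero homogeneous polynomial of degree $j+2$.

The distribution $\Pi(\partial)|z|^{5/3}$ is nonzero, since its Fourier transform away from the origin is a nonzero multiple of $\Pi(i\zeta)|\zeta|^{-11/3}$. It is homogeneous of the noninteger degree $-1/3-j$, so it is not supported at the origin. By continuity it is nonzero on a rational ray. It dominates the remainder at distant lattice points of that ray, which is a contradiction. ∎

For $x\in\mathcal X$ and a finite set $Z\subset\mathbb Z^2$, let $x_l$ be the restriction of $x$ to layer $l$, let $c_l(x)$ be its mass, and put
$$\eta(x)=\max_{z\in Z,\ \theta\in\Theta,\ \tau\in\{0,1\}}\Big|\int\psi(z+h_l\theta-\tau v)\,d(x-x^*)\Big|.$$

**Lemma 6.** *Let Assumptions 3 and 4 hold. There is a finite set $Z$ such that, for all $x\in\mathcal X$ and all $l$,*
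$$|c_l(x)-c_l|+\Big|\int(v-v_l)\,dx_l\Big|\le C\eta(x).$$

*Proof.* By Lemma 5, we can approximate any function in $C^2(Q)$ by an element of $\mathcal F$ while matching finitely many values and gradients exactly. We choose finitely many such elements below. Let $Z$ contain all the lattice points they use.

*Strengths.* Fix a baseline $\theta\ne0$. The points $h_j\theta$ are distinct, so there is $\varphi\in\mathcal F$ with $\varphi(h_j\theta)=\mathbf 1_{j=l}$. Lag $0$ then gives $|c_l(x)-c_l|\le C\eta(x)$.

*Concentration.* We use nonnegative certificates, as in [6]. Put $Y_\theta=\{h_j\theta-v_j:j\le L\}$. Approximate $\prod_{y'\in Y_\theta}|y-y'|^2$ closely, matching its values and gradients on $Y_\theta$. This gives $\varphi_\theta\in\mathcal F$ that vanishes on $Y_\theta$ and satisfies $\varphi_\theta(y)\ge c\operatorname{dist}(y,Y_\theta)^2$. Consequently,
$$\sum_{\theta\in\Theta}\varphi_\theta(h_l\theta-v)\ge c|v-v_l|^2 .$$
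Near $v_l$, this holds because each distance equals $|v-v_l|$. Elsewhere, it follows from Assumption 4 and compactness. The left side integrates to zero against $x^*$, and $x\ge0$, so
$$\sum_j\int|v-v_j|^2\,dx_j\le C\eta(x). \tag{10}$$

*Winds.* Take $\theta$ from Assumption 4 at $(l,v_l)$. Choose $\varphi\in\mathcal F$ that vanishes on $Y_\theta$, with gradient the $i$-th unit vector at $h_l\theta-v_l$ and zero at the other points of $Y_\theta$. Then
$$\varphi(h_j\theta-v)=-\mathbf 1_{j=l}(v-v_l)_i+O(|v-v_j|^2).$$
Integrate against $x-x^*$ and use (10). ∎

**Theorem 3.** *Let Assumptions 3 and 4 hold, with $T=2$ and $\delta=1/D$. Let $\hat c_l$ and $\hat v_l$ be the mass and mean wind of layer $l$ in the profile $\hat x$ of Theorem 2. For all large $D$, with probability at least $1-1/D$,*
$$\max_l\big(|\hat c_l-c_l|+|\hat v_l-v_l|\big)\le C\,\frac{\log^3D}{D}.$$
*Conversely, every two-frame estimator has error at least $c/D$ with probability at least $1/3$, either at $x^*$ or at $(1-c'/D)x^*$, for suitable constants $c,c'>0$.*

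*Proof.* Let $F$ take horizontal first differences of the horizontal slopes inside the square of Assumption 3. By (2), $|\psi(z)|\le C(1+|z|)^{-7/3}$, which is summable on $\mathbb Z^2$. Bounding row sums gives $\|F\Sigma(x)F^\top\|\le C$ for all $x\in\mathcal X$.

Put $\Delta'=F(\Sigma(\hat x)-\Sigma(x^*))F^\top$. Then $\|\Delta'\|\le C$. Since $\|F\Sigma(x^*)^{1/2}\|\le C$, Corollary 1(a) shows that $\Delta'$ is within squared Frobenius distance $C(d+\gamma^3)$ of a matrix of rank at most $2R$. Hence
$$\|\Delta'\|_F^2\le C(R+d+\gamma^3)\le C\log^6D .$$
For large $D$, each quantity in the definition of $\eta(\hat x)$ occurs at least $cD^2$ times as an entry of $\Delta'$. So $\eta(\hat x)\le C\log^3D/D$, and Lemma 6 gives the upper bound.

For the converse, $(1-s)\Sigma(x^*)\preceq\Sigma((1-s)x^*)\preceq\Sigma(x^*)$. The divergence between the two laws is thus at most $Cns^2\le CD^2s^2$ for $s\le1/2$. With $s=c'/D$ and $c'$ small, Pinsker's inequality bounds their total variation distance by $1/3$. Their strengths differ by order $1/D$, so the two-point argument applies. ∎

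**Corollary 2.** *(Apply phase) Fix any finite set of sensor directions, possibly including a science direction, and a window length. For an independent record, compute from $(\hat c_l,\hat v_l)$ the best linear predictor of any linear function of the measurements from any subset of them. On the event of Theorem 3, its mean-square error is at most $1+O(\log^3D/D)$ times that of the predictor that knows $x^*$.*

*Proof.* Let $\eta$ be the parameter error. Change the winds while keeping the same fields $u_l$. The covariance of the resulting change in the record consists of second differences of $\Gamma$. By (2), its operator norm is at most $C\eta^2$.

The variance of $a^\top X$ is at least $|a|^2$, so this change multiplies it by $1+O(\eta)$, uniformly in $a$. Changing the strengths has the same effect. A predictor that is optimal for one covariance is therefore $(1+O(\eta))$-optimal for the other. ∎

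## 6 Assessment of the Unweighted Objective

We now examine the objective stated in [13], applied to raw slopes. To make the winds visible, let $X_t$ stack frames $t$ and $t+1$, and let $\Sigma_2(x)$ be its model covariance. From $T\ge2$ frames, form
$$C^{\rm num}=\frac1{T-1}\sum_{t<T}X_tX_t^\top,\qquad f(x)=\tfrac12\|\Sigma_2(x)-C^{\rm num}\|_F^2,$$
as a function of the $3L$ single-wind parameters.

**Theorem 4.** *Let Assumption 3 hold. For all large $D$ and all $T\ge2$, with probability at least $0.9$, no stationary point of $f$ lies within distance $c(1+T/D)^{-1/3}$ of the true parameters.*

*Proof.* Put $A(x)=\Sigma_2(x)-I$, $A^*=A(x^*)$ and $\Xi=C^{\rm num}-\Sigma_2(x^*)$. We show that a nearby stationary point forces $\langle\Xi,A^*\rangle$ to be small, and then that this is unlikely.

*Consequence of stationarity.* For bounded $y,y'$, (2) gives
$$\sum_{p,q}|\Gamma(p-q+y)|^2\le CD^{10/3},$$
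$$\sum_{p,q}|\Gamma(p-q+y)-\Gamma(p-q+y')|^2\le CD^2|y-y'|^2 .$$
Let $x$ be at a sufficiently small distance $\eta$ from $x^*$, and let $m,m^*$ be their total strengths. Then $\|A(x)\|_F\le CD^{5/3}$, and
$$\|A(x)-A^*\|_F\le C\eta D^{5/3},\qquad \Big\|\frac{A(x)}m-\frac{A^*}{m^*}\Big\|_F\le C\eta D .$$
For the last bound, both sets of normalized strengths sum to one, so $\Gamma(p-q)$ may be subtracted from every layer.

If $x$ is stationary, differentiating along a common scaling of the strengths gives $\langle A(x)-A^*-\Xi,A(x)\rangle=0$. Hence
$$|\langle\Xi,A^*\rangle|\le C\eta\big(D^{10/3}+D\|\Xi\|_F\big).$$
We have $\mathbb E\|\Xi\|_F\le2\operatorname{tr}\Sigma_2(x^*)\le CD^2$. With probability at least $0.95$, every such stationary point therefore satisfies
$$|\langle\Xi,A^*\rangle|\le C\eta D^{10/3}. \tag{11}$$

*Size of the fluctuation.* Write $\langle C^{\rm num},A^*\rangle=X^\top BX$, where $X$ is the full record, with covariance $\Sigma$. Let $a$ be the indicator vector of all horizontal slopes, and put $b=\Sigma a$. The standard deviation $\sigma$ of $X^\top BX$ satisfies
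$$\sigma=\sqrt2\,\|\Sigma^{1/2}B\Sigma^{1/2}\|_F\ge\frac{b^\top Bb}{a^\top\Sigma a}.$$

By (3), at each site $i=(g,t,p)$ we have $b_{i1}>0$ and $|b_{i2}|\le b_{i1}/4$. For two sites in the same window, (3) then gives
$$b_i^\top A^*_{ij}b_j\ge\big(1-\tfrac18-\tfrac3{32}\big)(A^*_{ij})_{11}\,b_{i1}b_{j1}\ge cD^{-1/3}b_{i1}b_{j1}.$$
The windows cover all sites, and $\sum_ib_{i1}=a^\top\Sigma a$. Jensen's inequality over the windows yields
$$b^\top Bb\ge cD^{-1/3}(a^\top\Sigma a/T)^2 .$$
All arguments of $\Gamma$ in (4) have size $O(D+T)$, so $a^\top\Sigma a\ge cD^4T^2(D+T)^{-1/3}$. Therefore
$$\sigma\ge cD^{10/3}(1+T/D)^{-1/3}.$$

The Carbery-Wright inequality [4] states that a nonzero quadratic polynomial $Y$ in Gaussian variables satisfies $\mathbb P(|Y|\le s\|Y\|_{L^2})\le C\sqrt s$. Applied to $Y=\langle\Xi,A^*\rangle$, it gives $|Y|\ge c\sigma$ with probability at least $0.95$. Comparing with (11) proves the theorem. ∎

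The unweighted fit can thus be consistent only if $T/D\to\infty$. To match the two-frame accuracy of Theorem 3, it needs $T\ge cD^4/\log^9D$ frames. The loss comes from the objective, so a faster optimizer cannot remove it.

## 7 Conclusion

Under Assumptions 1 and 2, a linear covariance model can be learned from one Gaussian sample in polynomial time, with errors that depend only logarithmically on the ambient dimension and the conditioning. In the frozen-flow Kolmogorov model, for a fixed nondegenerate profile and a large pupil, two frames then give an accuracy for which the unweighted Learn phase needs nearly $D^4$ frames.

The results have three limits. The divergence bound is $\tilde O(d^{3/2})$, and we do not know whether $\tilde O(d)$ is attainable in polynomial time from one sample. Theorems 3 and 4 are asymptotic in $D$, have constants that depend on the geometry and profile, and do not cover a finite outer scale or tip-tilt removal. Finally, RLM uses dense linear algebra and has not been implemented, so we make no claim about its speed on an existing instrument.
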